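# Computing the microclustering Ewens–Pitman posterior at the optimal blocking exponent, with logarithmically many attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian entity resolution under the microclustering Ewens–Pitman prior, for $n$ records with $L\sim c\log n$ i.i.d. categorical attributes whose law and distortion are known. Let $H$ be the entropy of an attribute and $I$ its mutual information with a noisy copy. We assume that $c>1/I$ avoids a discrete set of critical values, and that the true partition has limiting size frequencies and clusters of size $n^{o(1)}$. We obtain the posterior law of each record's cluster in closed form, up to an error that vanishes on average over the records. We compute this approximation in expected time $n^{\kappa+\varepsilon}$, for an explicit exponent $\kappa$. No smaller exponent gives non-vanishing recall with near-linearly many false matches, among single-stage, data-independent procedures that block the records and test tuples within blocks. The exponent is below two when $c$ is large enough to resolve pairs, and its supremum over $c$ is $H/I$. The closed form also determines where the posterior of the hyperparameters and of the number of entities concentrates.

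## 1 Introduction

### 1.1 Motivation: the cost of Bayesian entity resolution

In entity resolution (ER), $n$ noisy records must be grouped according to the individuals they describe. A Bayesian analysis attaches a probability to every candidate group, so that linkage uncertainty can be carried into later inference. Its main obstacle is computational: for large files, even comparing all pairs of records is too expensive.

Beraha and Favaro (2025) introduced the microclustering Ewens–Pitman (M-EP) prior to make such analyses scale. Their variational algorithms are fast in experiments, but a full pass over the data costs order $n^2$, and no bound relates the output to the posterior. They also ask how the posterior behaves when the data are generated entity by entity and $L$ grows with $n$, following Johndrow et al. (2018) and Betancourt et al. (2022). We study both the form of the posterior and the cost of computing it.

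### 1.2 Background and challenges

The usual way to avoid quadratic cost is blocking: records are sent to small, possibly overlapping blocks, and are compared only within blocks. Marchant et al. (2021) build blocking into a Markov chain that preserves the posterior, which lowers the cost of an iteration. For finding correlated pairs, Dubiner (2010) characterized the best blocking schemes in information-theoretic terms; see also May and Ozerov (2015).

Pairs do not determine the posterior, however. Two databases can be matched when the mutual information between two records of an entity exceeds $\log n$ (Shirani et al., 2019). Wang and Hu (2026) show that a fixed number of databases can be matched jointly even when no two can be matched alone, and they find the sharp thresholds. The constants $c_s$ below are their thresholds, specialized to exchangeable records, and the test in our algorithm is their partition test. Their general decoder examines $n^s$ tuples for $s$ databases, and their faster decoders for Gaussian features take at least quadratic time.

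Two difficulties remain. First, the M-EP posterior ranges over clusters of all sizes, and its prior is strong enough to affect the answer at first order. Second, clusters must be found in which no pair of records is a convincing match.

### 1.3 Preview of our contributions

All our results hold under Assumptions 1 and 2 below. These require a non-critical constant $c>1/I$ and a true partition with limiting size frequencies and subpolynomial clusters. The true partition need not resemble a draw from the prior.

The constant $c$ determines an integer $r\ge2$. Theorem 1 shows that the posterior reproduces almost all true clusters of size at least $r$. It groups the remaining records into clusters of size less than $r$, with explicit probabilities. Theorem 2 deduces what is learned about the hyperparameters and the number of entities.

Our main computational results are Theorems 3 and 4. The first computes these posterior probabilities in expected time $n^{\kappa+\varepsilon}$. The second shows that a block-and-test procedure, as defined in Section 3.3, needs cost $n^{\kappa-o(1)}$ merely to find a positive fraction of true matches with $n^{1+o(1)}$ false ones. Thus, in exponent, the posterior probabilities cost no more than the cheapest useful procedure of that kind.

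The pairwise case of the exponent goes back to Dubiner (2010). What we add is the description of the posterior, its reduction to a single round of blocking, and the matching exponent for every $r$.

## 2 The microclustering Ewens–Pitman posterior

### 2.1 Model and assumptions

Let $\theta$ be a positive probability vector on $[D]=\{1,\dots,D\}$, with $D\ge2$. Let $W(x\mid y)$ be an invertible stochastic matrix with positive entries. An entity has $L$ attributes drawn independently from $\theta$. Each of its records is obtained by passing every attribute independently through $W$. Both $\theta$ and $W$ are fixed and known. The likelihood of Beraha and Favaro (2025), with parameters common to all attributes, is the case
$$W(x\mid y)=(1-\beta)1\{x=y\}+\beta\theta_x,\qquad \beta\in(0,1).$$

Let $Y\sim\theta$, and let $X_1,X_2,\dots$ be conditionally independent with law $W(\cdot\mid Y)$. Write $p_s$ for the law of $(X_1,\dots,X_s)$, so that $P_s=p_s^{\otimes L}$ is the law of $s$ records of one entity. Put
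$$H=H(Y),\qquad I=I(X_1;Y),\qquad C_s=\mathrm{KL}(p_s\,\|\,p_1^{\otimes s})=sI-I(Y;X_1,\dots,X_s).$$

We have $C_1=0$ and $C_s/s\to I$. The sequence $C_s$ is increasing and strictly convex. Indeed, given any number of copies, $Y$ has full support, so two further copies are dependent. Hence
$$c_s=\frac{s-1}{C_s},\qquad s\ge2,$$
decreases strictly to $1/I$. This limit is the threshold for matching a record to a known list of order $n$ entities (Willems et al., 2003).

**Assumption 1.** $L/\log n\to c$, where $c>1/I$ and $c\notin\{c_2,c_3,\dots\}$.

**Assumption 2.** The data $X=(x_1,\dots,x_n)$ are generated from a deterministic true partition of $[n]$, with independent entities. Its largest cluster has size $n^{o(1)}$. For each $s$, it has $nm_s^0+o(n)$ clusters of size $s$, where $\sum_s s\,m^0_s=1$.

Let $r=\min\{s\ge2:c_s<c\}$. A true cluster is *large* if its size is at least $r$, and *small* otherwise. Let $\mathcal N$ be the union of the small true clusters, and set
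$$u=\sum_{s<r}s\,m_s^0,\qquad \bar m=\sum_{s\ge r}m_s^0 .$$

For a nonempty $B\subseteq[n]$, define the weight
$$w(B)=n^{1-|B|}\,\frac{P_{|B|}(x_B)}{\prod_{i\in B}P_1(x_i)} .$$
The M-EP prior is the Ewens–Pitman law with discount $\alpha\in[0,1)$ and strength $\lambda n$, where $\lambda>0$. Writing $(a)_{(j)}$ for the rising factorial, the posterior of the partition $\Pi_n$ is
$$\Pr[\Pi_n=\pi\mid X]\ \propto\ \prod_{j=0}^{|\pi|-1}\Big(\lambda+\frac{j\alpha}{n}\Big)\prod_{B\in\pi}(1-\alpha)_{(|B|-1)}\,w(B).\tag{1}$$
We write $K_n$ for the number of clusters of $\Pi_n$, and $M_{s,n}$ for the number of size $s$.

### 2.2 Asymptotic form of the posterior

Let $g_s=(1-\alpha)_{(s-1)}/s!$ and $g(t)=\sum_{1\le s<r}g_st^s$. Define $t\ge0$ and $z>0$ by
$$(\lambda+\alpha\bar m)\,t\,g'(t)=u\{1-\alpha g(t)\},\qquad z=\frac{\lambda+\alpha\bar m}{1-\alpha g(t)}.\tag{2}$$
The first equation has a unique root, by monotonicity. For $s<r$, put
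$$b_s=s!\,g_s\,z^{1-s}g'(t)^{-s},\qquad m_s=z\,g_s\,t^s,\tag{3}$$
and for $s\ge r$ put $m_s=m^0_s$. Then $\sum_ss\,m_s=1$.

Call $B$ *light* if $|B|<r$ and $w(A)\le1$ for every nonempty $A\subseteq B$. Singletons are light. Define
$$q_B=\begin{cases}1&\text{if $B$ is a large true cluster},\\ b_{|B|}\,w(B)&\text{if $B\subseteq\mathcal N$ is light},\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold uniformly for $(\alpha,\lambda)$ in compact subsets of $[0,1)\times(0,\infty)$.*

*i) The posterior cluster probabilities satisfy*
$$\frac1n\sum_{i=1}^n\sum_{B\ni i}\big|\Pr[B\in\Pi_n\mid X]-q_B\big|\ \xrightarrow{\ p\ }\ 0.\tag{4}$$

*ii) For every $\varepsilon>0$,*
$$\Pr\Big[\sum_s s\,|M_{s,n}/n-m_s|>\varepsilon\ \Big|\ X\Big]\xrightarrow{\ p\ }0 .$$

The proof occupies Appendices A.1–A.5. The inner sum in (4) is the $\ell_1$ error in the posterior law of the cluster containing record $i$. So (4) determines the posterior mean of any average, over records, of a bounded function of the record's cluster.

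### 2.3 Hyperparameters and the number of entities

Under the prior, $M_{s,n}/n$ converges to
$$\mathcal M_{\alpha,\lambda}(s)=g_s\lambda^{1-\alpha}(1+\lambda)^{\alpha-s}$$
(Beraha and Favaro, 2025, Proposition 1). Write $\mathcal M_{\alpha,\lambda}=\sum_s\mathcal M_{\alpha,\lambda}(s)$. For a nonnegative sequence $\nu$ with $\sum_s s\nu_s=1$, put $|\nu|=\sum_s\nu_s$ and
$$\mathcal I_{\alpha,\lambda}(\nu)=\sum_s\Big\{\nu_s\log\frac{\nu_s}{\mathcal M_{\alpha,\lambda}(s)}-\nu_s+\mathcal M_{\alpha,\lambda}(s)\Big\}-\int_{\mathcal M_{\alpha,\lambda}}^{|\nu|}\log\frac{\lambda+\alpha v}{\lambda+\alpha\mathcal M_{\alpha,\lambda}}\,dv .$$
Let $\mathcal J(\alpha,\lambda)$ be the minimum of $\mathcal I_{\alpha,\lambda}(\nu)$ subject to $\nu_s=m^0_s$ for all $s\ge r$. It plays the role of a negative log-likelihood in which the sizes below $r$ are censored.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and give $(\alpha,\lambda)$ a fixed prior with compact support $\Theta\subset[0,1)\times(0,\infty)$.*

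*i) The posterior probability of every neighbourhood of $\arg\min_\Theta\mathcal J$ tends to one in probability. If the minimizer is unique, both conclusions of Theorem 1 hold with $(\alpha,\lambda)$ equal to it.*

*ii) If $m^0_s=\mathcal M_{\alpha_0,\lambda_0}(s)$ for all $s\ge r$, with $(\alpha_0,\lambda_0)\in\Theta$, then $(\alpha_0,\lambda_0)$ is the unique minimizer. In that case the posterior of $K_n/n$ concentrates at $\mathcal M_{\alpha_0,\lambda_0}$.*

*iii) The posterior of $K_n/n$ concentrates at the true value $|m^0|$ for every true partition satisfying Assumption 2 if and only if $c>c_2$.*

The proof is in Appendix A.6.

## 3 Blocking algorithms for entity resolution

### 3.1 The blocking exponent

For $0\le a\le H(X_1)$, let
$$R(a)=\inf\big\{I(U;X_1,\dots,X_r):\ I(U;X_i)\ge a\ \text{ for } i=1,\dots,r\big\},$$
where $U$ ranges over finitely valued random variables jointly distributed with $(X_1,\dots,X_r)$. Define
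$$\kappa=c\,R(1/c).\tag{5}$$
One may think of $U$ as one letter of the label of a block. The constraint keeps blocks small. The objective measures how many blocks are needed to bring $r$ records of an entity together.

**Proposition 1.** *Under Assumption 1,*
$$1\le\max_{s\le r}\,(s-cC_s)\le\kappa\le\frac{I(Y;X_1,\dots,X_r)}{I}<\frac HI .$$
*In particular, $\kappa<2$ if $c>c_2$ or if $H\le2I$. Moreover, $\kappa\to H/I$ as $c\downarrow1/I$.*

The proof is in Appendix B.1.

### 3.2 Posterior computation

Put $e_s=cC_s-(s-1)$, so that $e_r>0$. An $r$-set $B$ is *strong* if
$$w(B)\ge n^{e_r/2}\prod_{A\in\tau}w(A)$$
for every partition $\tau$ of $B$ into at least two parts.

**Algorithm 1.**

1. Draw the random blocks of Appendix B.2, and assign the records to them.
2. List all sets of at most $r$ records that lie in a common block, and compute their weights.
3. Merge intersecting strong sets from the list into connected components. Set $\hat q_B=1$ for each component $B$. Let $\hat{\mathcal N}$ be the set of remaining records.
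4. Solve (2) with $u$ replaced by $|\hat{\mathcal N}|/n$, and $\bar m$ by the number of components divided by $n$. Obtain $\hat b_s$ from (3).
5. Set $\hat q_B=\hat b_{|B|}w(B)$ for every singleton and every listed light set contained in $\hat{\mathcal N}$. All other $\hat q_B$ are zero.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\alpha$, $\lambda$ and $\varepsilon>0$. The blocks can be chosen so that Algorithm 1 uses $O(n^{\kappa+\varepsilon})$ arithmetic operations in expectation, and*
$$\frac1n\sum_{i=1}^n\sum_{B\ni i}\big|\Pr[B\in\Pi_n\mid X]-\hat q_B\big|\ \xrightarrow{\ p\ }\ 0 .$$

The proof is in Appendices B.2 and B.3.

### 3.3 A matching lower bound

**Definition 1.** A *block-and-test procedure of order $s\ge2$* consists of finitely many blocks $E_j\subseteq[D]^L$ and a symmetric test on $s$-tuples of records. Both may be random, but they are independent of the data. An $s$-set is *accepted* if its records lie in a common block and pass the test.

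The *recall* is the probability that $s$ records of one entity are accepted. A *false match* is an accepted set of records from $s$ distinct entities. The *cost* is $\mathrm E\sum_jN_j^s$, where $N_j$ is the number of records in $E_j$.

Up to constants, the cost counts the assignments of records to blocks plus the tuples tested. For $s=2$ this is the usual cost of blocking.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Consider block-and-test procedures of a fixed order $s$, with recall bounded away from zero and at most $n^{1+o(1)}$ expected false matches. Then $s\ge r$, and the cost is at least $n^{\kappa-o(1)}$.*

The proof is in Appendix B.4. The blocks and the test of Algorithm 1 form a procedure of order $r$ with recall tending to one, $o(n)$ expected false matches, and cost $O(n^{\kappa+\varepsilon})$. So the exponent in Theorem 4 is sharp.

## 4 Illustrations

### 4.1 Size of the exponent

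Take $\theta$ uniform on $D=10$ values, as in the first experiment of Beraha and Favaro (2025). Then $H/I<1.04$ for $\beta=0.01$, and $H/I<1.14$ for $\beta=0.05$. The expected running times in Theorem 3 are therefore $O(n^{1.04})$ and $O(n^{1.14})$, for every $c$ allowed by Assumption 1.

Heavy distortion behaves differently. If $H>2I$ and $c$ is close to $1/I$, every procedure covered by Theorem 4 has superquadratic cost.

### 4.2 A count determined by the prior

Take $\alpha=0$, $\lambda=1/2$ and $c_3<c<c_2$, so that $r=3$. Suppose no entity has more than two records. Then $u=1$, $t=1$ and $(m_1,m_2)=(1/2,1/4)$. The posterior of $K_n/n$ concentrates at $3/4$. This happens both when the file has no duplicates and when every record has one.

## 5 Discussion

In the regime studied here, the M-EP posterior takes clusters of size at least $r$ from the data and the frequencies of smaller sizes from the prior. One round of blocking is enough to compute both parts.

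The results have limits. They are asymptotic, and we make no claim about speed at moderate $n$. The approximation concerns the cluster of a typical record, and is not a total variation bound for the whole partition. We do not treat $c\le1/I$, the critical values $c_s$, or unknown $\theta$ and $W$. Finally, Theorem 4 applies only to the procedures of Definition 1. It does not cover multi-stage searches or methods based on fast matrix multiplication (Valiant, 2015).

---

# Supplementary material

## A Proofs for Section 2

The events on the data used below do not involve $(\alpha,\lambda)$. All posterior estimates are uniform on compact sets of these parameters.

### A.1 Preliminaries

The sequence $e_s$ is convex, with $e_1=0$, $e_s<0$ for $2\le s<r$, and $e_r>0$. Consequently $e_s/s\ge e_r/r$ for $s\ge r$. Under $P_s$, the variable $\log w$ is a constant plus a sum of $L$ i.i.d. bounded terms. Its mean is $(e_s+o(1))\log n$.

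By Assumption 2, for any $T\to\infty$ the true clusters larger than $T$ contain $o(n)$ records. Hence any $o(n)$ true clusters contain $o(n)$ records.

The *pieces* of a set $B$ are its nonempty intersections $A_1,\dots,A_k$ with the true clusters. Call $B$ *mixed* if $k\ge2$. There are at most $n^{k+o(1)}$ sets of size at most $r$ with $k$ pieces. Put
$$\Lambda(B)=\frac{w(B)}{\prod_jw(A_j)}.$$
The pieces are independent, so for every $F\ge0$,
$$\mathrm E[\Lambda(B)F(x_B)]=n^{1-k}\,\mathrm E_{P_{|B|}}[F].\tag{A.1}$$

We use three further terms.

- A set $B$ is *faint* if $2\le|B|<r$ and $w(A)\le n^{-\delta}$ for all $A\subseteq B$ with $|A|\ge2$.
- A set is *admissible* if it is faint and its records belong to distinct true clusters.
- A record is *typical* if the empirical law of its attributes is within $\ell_1$ distance $\delta_0$ of $p_1$.

For $x,y\in[D]^L$, let
$$\rho(x,y)=\frac{W^{\otimes L}(x\mid y)}{nP_1(x)}.$$
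We choose $\delta_0>0$, and then $\delta>0$, so small that for all large $n$,
$$\delta\le e_r/(2r),\qquad e_s\le-\delta\quad(2\le s<r),\tag{A.2}$$
$$P_s(\text{not faint})\le n^{-\delta}\quad(2\le s<r),\qquad P_r(\text{not strong})\le n^{-\delta},\tag{A.3}$$
$$\max_y\ W^{\otimes L}\big(x\text{ is typical and }\rho(x,y)<n^{2\delta}\ \big|\ y\big)\le n^{-3\delta}.\tag{A.4}$$

Here (A.3) follows from Hoeffding's inequality. For (A.4), let $\hat\theta$ be the empirical law of $y$. Outside an event of polynomially small probability, uniformly in $y$, the joint empirical law of $(y,x)$ is within $\delta_0$ of $\hat\theta\times W$. If $x$ is also typical, invertibility of $W$ gives $\hat\theta=\theta+O(\delta_0)$. Then
$$\frac{\log\rho(x,y)}{\log n}\ge cI-1-O(\delta_0)-o(1),$$
which exceeds $2\delta$ when $\delta_0$ and $\delta$ are small.

By (A.1) and Markov's inequality, an $r$-set with $k\ge2$ pieces is strong with probability at most $n^{1-k-\delta}$. Therefore
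$$\mathrm E[\text{number of strong mixed sets}]\le n^{1-\delta+o(1)}.\tag{A.5}$$

### A.2 Which clusters the posterior uses

Call a set *regular* if it is a large true cluster, a singleton in $\mathcal N$, or an admissible subset of $\mathcal N$.

**Lemma 1.** *The posterior expected number of records in irregular clusters of $\Pi_n$ is $o_P(n)$.*

*Proof.* **Step 1: few true clusters are close to any $y$.** For the $j$th true cluster, let $Z_j(y)$ be the maximum of $\min\{1,n^\delta\rho(x_i,y)\}$ over its typical records, or zero if it has none. These variables are independent and lie in $[0,1]$. By a change of measure and (A.4),
$$\sum_j\mathrm EZ_j(y)\le\sum_{x\text{ typical}}W^{\otimes L}(x\mid y)\min\{\rho(x,y)^{-1},n^\delta\}\le2n^{-2\delta}.$$
Hence $\mathrm E\,n^{\delta\sum_jZ_j(y)}\le\exp(2n^{-\delta})$. Fix an integer $k_0>c\log D/\delta$. Markov's inequality and a union bound over the $D^L$ values of $y$ show that, with probability tending to one,
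$$\sum_jZ_j(y)\le k_0\qquad\text{for all }y.\tag{A.6}$$

**Step 2: discarding exceptional clusters.** Let
$$T=\lfloor\log\log\log n\rfloor,\qquad \epsilon_n=(\log n)^{-1/4}+I\,|L/\log n-c|.$$
Let $G$ be the union of the true clusters that satisfy all of the following:

- the cluster has at most $T$ records, all of them typical;
- it meets no strong mixed set;
- each of its nonempty subsets $A$ has $|\log w(A)-e_{|A|}\log n|\le\epsilon_n|A|\log n$.

The variance of $\log w(A)$ is $O(L|A|^2)$, and $C_{|A|}\le I|A|$. So a cluster of size at most $T$ fails the last condition with probability $O(2^T/\sqrt{\log n})=o(1)$. Together with (A.5), this gives $n-|G|=o_P(n)$.

**Step 3: defects.** Let $B\subseteq G$. Consider a piece of $B$ of size $a$, taken from a true cluster of size $s$. Call it *defective* if at least one of the following holds:

- (a) $2\le a<r$;
- (b) $s\ge r$ and $a\le s/2$;
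- (c) $B$ is mixed and not faint.

Let $d(B)$ be the number of defective pieces of $B$. Writing $s(i)$ for the size of the true cluster of $i$, put
$$\phi(B)=\prod_{i\in B}n^{-\max\{e_{s(i)},0\}/s(i)-\epsilon_n}.$$
Every piece $A$ satisfies
$$w(A)\phi(A)\le1,\qquad\text{and}\qquad w(A)\phi(A)\le n^{-\delta}\ \text{ in cases (a) and (b)}.\tag{A.7}$$
For $s<r$, and in case (a), this follows from (A.2). For $s\ge r$, convexity gives
$$e_a-\frac{a\,e_s}{s}\le-\frac{e_s}{s}\cdot\frac{s-a}{s-1}.$$
The right side is nonpositive, and it is at most $-e_r/(2r)$ when $a\le s/2$.

**Step 4: a sum over all candidate clusters.** Let $\gamma=\delta/(k_0+1)$. We claim that, with probability tending to one,
$$S:=\sum_{\emptyset\ne B\subseteq G}(|B|-1)!\,w(B)\,\phi(B)\,n^{\gamma d(B)}\le n^{1+o(1)}.\tag{A.8}$$

Let $\mathcal B$ be the family of nonempty subsets of $G$ with at most $k_0$ pieces. At most $(2^Tn)^k$ sets have $k$ pieces, all from true clusters of size at most $T$. A mixed $B\subseteq G$ with $|B|\ge r$ contains a mixed $r$-set, which we fix in advance, and that set is not strong. Thus (A.1), (A.3) and Markov's inequality give
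$$\sum_{B\in\mathcal B}\Lambda(B)\le n^{1+o(1)},\qquad \sum_{\substack{B\in\mathcal B\\ \text{mixed, not faint}}}\Lambda(B)\le n^{1-\delta+o(1)}$$
with probability tending to one. Also $(k_0T)!=n^{o(1)}$ and $\gamma k_0<\delta$. By (A.7), the sets in $\mathcal B$ therefore contribute at most $n^{1+o(1)}$ to $S$.

For a set $B$ with more than $k_0$ pieces, use the representation
$$w(B)=n\sum_y\theta^{\otimes L}(y)\prod_{i\in B}\rho(x_i,y).$$
Given $y$, split $B$ into $B_1=\{i\in B:\rho(x_i,y)>n^{-\delta}\}$ and a remainder of size $f$. By (A.6), $B_1$ has at most $k_0$ pieces. Hence $f\ge1$ and $d(B)\le k_0+f$. Also $\phi(B)\le\phi(B_1)$.

Again by (A.6), the values $\rho(x_i,y)\le n^{-\delta}$ with $i\in G$ sum to at most $Tk_0n^{-\delta}$. Sum first over the remainder and then over $y$, with the convention $w(\emptyset)=n$. The contribution to $S$ is at most
$$n^{\gamma k_0}\sum_{B_1\in\mathcal B\cup\{\emptyset\}}w(B_1)\phi(B_1)\sum_{f\ge1}\frac{(|B_1|+f-1)!}{f!}\big(Tk_0n^{\gamma-\delta}\big)^f .$$
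Since $(b+f-1)!/f!\le b!\,2^{b+f}$, the inner sum is at most $n^{\gamma-\delta+o(1)}$. The total is at most $n^{1+o(1)}$, which proves (A.8).

**Step 5: few defects under the posterior.** For a partition $\pi$ of $G$, let $d(\pi)=\sum_{B\in\pi}d(B)$. By (A.8),
$$\phi(G)\sum_{\pi}n^{\gamma d(\pi)}\prod_{B\in\pi}(|B|-1)!\,w(B)\le\sum_{K\le n}\frac{S^K}{K!}\le e^{o(n\log n)} .$$
On the other hand, let $\pi^*$ consist of the large true clusters in $G$, with all other records as singletons. Then
$$\phi(G)\prod_{B\in\pi^*}w(B)\ge n^{-2\epsilon_nn}.$$

The right side of (1) equals $e^{O(n)}\prod_B(|B|-1)!\,w(B)$. A record can be added to a partition in at most $n$ ways, and each way multiplies this product by at most $n^{O(1)}$. Since $n-|G|=o_P(n)$, the restriction $\Pi_n|_G$ satisfies
$$\mathrm E\big[n^{\gamma d(\Pi_n|_G)}\mid X\big]\le e^{o_P(n\log n)}.$$
Jensen's inequality gives $\mathrm E[d(\Pi_n|_G)\mid X]=o_P(n)$.

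It remains to interpret this bound. A large true cluster in $G$ with no defective piece is unsplit by (b), and is then a cluster of $\Pi_n|_G$ by (c). A record of $\mathcal N\cap G$ whose piece is not defective is a singleton or lies in a faint cluster. A faint cluster with no defective piece is an admissible subset of $\mathcal N$. Restoring the records outside $G$ alters at most $n-|G|$ clusters.

So, in posterior expectation, all but $o_P(n)$ large true clusters are clusters of $\Pi_n$, and all but $o_P(n)$ records of $\mathcal N$ lie in regular clusters. Any $o(n)$ true clusters contain $o(n)$ records, and the lemma follows. ∎

### A.3 Weights of light sets

Let $(V,v)$ be either $(\mathcal N,u)$ or $([n],1)$. For $i\in V$ and $2\le s<r$, let $\Delta_{i,s}$ be the total weight of the admissible $s$-subsets of $V$ that contain $i$. Let $\Gamma_{ij}$ be the total weight of all admissible sets containing both $i$ and $j$.

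**Lemma 2.**

*i) The light sets that are neither singletons nor admissible have total weight $o_P(n)$.*

*ii) Uniformly in $i\in V$,*
$$\mathrm E\Big(\Delta_{i,s}-\frac{v^{s-1}}{(s-1)!}\Big)^2\to0,\qquad \mathrm E\sum_{j\ne i}\Gamma_{ij}^2\to0 .$$

*iii) Uniformly over $F\subseteq[n]$, the light sets meeting $F$ have total weight at most $r|F|+o_P(n)$.*

*Proof.* i) A faint set that is not admissible has a piece of size at least two. So each set in question satisfies
$$w(B)\le\Lambda(B)\big(n^{-\delta}+1\{B\text{ not faint}\}\big).$$
By (A.1) and (A.3), the expected total weight is at most $n^{1-\delta+o(1)}$.

ii) The number of $s$-subsets of $V$ that contain $i$ and have $s$ pieces is $n^{s-1}\{v^{s-1}/(s-1)!+o(1)\}$. By (A.1) and (A.3), it follows that $\mathrm E\Delta_{i,s}\to v^{s-1}/(s-1)!$.

For the second moments, let $\tilde w(B)=w(B)1\{B\text{ admissible}\}$. Consider two sets $B,B'\ni i$, each with records from distinct true clusters.

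Suppose first that they share only the true cluster of $i$, and that both have size $s$. Given $x_i$, their weights are independent, each with mean $n^{1-s}$. These pairs contribute at most $\{v^{s-1}/(s-1)!\}^2+o(1)$ to $\mathrm E\Delta_{i,s}^2$.

Suppose next that they share $a\ge2$ true clusters. Condition on the true clusters meeting $B'$, and let $A$ be the part of $B$ in them. Integrating out the other records of $B$ bounds the conditional mean of $\tilde w(B)$ by
$$n^{a-|B|}\,w(A)\,1\{w(A)\le n^{-\delta}\}\le n^{a-|B|-\delta}.$$
For each $B'$ and each size, there are at most $n^{|B|-a+o(1)}$ such sets $B$. Also $\sum_{B'\ni i}\mathrm E\tilde w(B')=O(1)$. These pairs therefore contribute at most $n^{-\delta+o(1)}$ in total.

This proves the first limit. Only pairs of the second kind occur in $\sum_j\Gamma_{ij}^2$, each at most $r$ times, which proves the second.

iii) Combine i) with ii) for $V=[n]$. ∎

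### A.4 Random packings

The next lemma describes the posterior on $\mathcal N$. Its first step is the Bochner method of Boudou et al. (2006), in the form used for repulsive systems by Kondratiev et al. (2013). Chen et al. (2025) give a related criterion for hard-core models.

**Lemma 3.** *Let $\mathcal A$ be a family of subsets of a set $V$, with $|V|\le n$ and sizes between $2$ and $r$. Give them activities $a(B)>0$ such that, for all $i\ne j$,*
$$\sum_{B\ni i}a(B)\le\Delta,\qquad a_{ij}:=\sum_{B\ni i,j}a(B)\le\eta\le r^{-2}.$$
*Let $\omega$ be a random family of disjoint members of $\mathcal A$, with probability proportional to $\prod_{B\in\omega}a(B)$. For $\xi\in[(1+\Delta)^{-1},1]$, put*
$$\zeta=\sum_{i\in V}\Big|\xi+\sum_{B\ni i}a(B)\xi^{|B|}-1\Big|.$$
*Then, with $C$ depending only on $r$ and $\Delta$,*
$$\sum_i\big|\Pr[i\text{ uncovered}]-\xi\big|+\sum_B\big|\Pr[B\in\omega]-a(B)\xi^{|B|}\big|\le C\big(n\eta^{1/4}+\sqrt{n\zeta}\big).$$
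*The number of members of $\omega$ of any given size has variance at most $2\Delta n$.*

*Proof.* Let $\sigma_A$ be the indicator that no point of $A$ is covered by $\omega$. The definition of the law gives
$$\mathrm E\sum_{B\in\omega}F(B,\omega-B)=\mathrm E\sum_Ba(B)\,\sigma_B\,F(B,\omega).\tag{A.9}$$

**Step 1: a Poincaré inequality.** Let $\mathcal L$ generate the chain that adds each available $B$ at rate $a(B)$ and removes each member at rate one. This chain is irreducible and reversible. With $\nabla_Bf=f(\omega+B)-f(\omega)$, its Dirichlet form is
$$\mathcal E(f)=\mathrm E\sum_Ba(B)\sigma_B(\nabla_Bf)^2 .$$
Put $\psi_B=a(B)\sigma_B\nabla_Bf$. When $\sigma_B=1$,
$$\nabla_B\mathcal Lf=-\nabla_Bf-\sum_{B'\cap B\ne\emptyset}\psi_{B'}+\sum_{B'\cap B=\emptyset}a(B')\sigma_{B'}\nabla_B\nabla_{B'}f-\sum_{B'\in\omega}\nabla_B\nabla_{B'}f(\omega-B').$$
Insert this into $\mathrm E(\mathcal Lf)^2=-\mathrm E\sum_B\psi_B\nabla_B\mathcal Lf$, and apply (A.9) to the last term. The result is
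$$\mathrm E(\mathcal Lf)^2=\mathcal E(f)+\mathrm E\sum_{B\cap B'\ne\emptyset}\psi_B\psi_{B'}+\mathrm E\sum_{B\cap B'=\emptyset}a(B)a(B')\sigma_{B\cup B'}(\nabla_B\nabla_{B'}f)^2 .$$

The last sum is nonnegative. For the middle sum, write
$$1\{B\cap B'\ne\emptyset\}=|B\cap B'|-(|B\cap B'|-1)_+ .$$
The first kernel is positive semidefinite, and the second is at most $\binom{|B\cap B'|}{2}$. By Cauchy–Schwarz,
$$\sum_{B\cap B'\ne\emptyset}\psi_B\psi_{B'}\ge-\sum_{i<j}\Big(\sum_{B\ni i,j}|\psi_B|\Big)^2\ge-\frac{\eta r^2}{2}\sum_Ba(B)\sigma_B(\nabla_Bf)^2 .$$
Thus $\mathrm E(\mathcal Lf)^2\ge\mathcal E(f)/2$. Applying this to eigenfunctions shows that $\mathrm{Var}f\le2\mathcal E(f)$. The variance claim follows at once.

**Step 2: approximate independence.** Let $h_i=\sum_{B\ni i}a(B)\sigma_{B\setminus\{i\}}$. Adding $B$ changes $h_i$ by at most $\sum_{j\in B\setminus\{i\}}a_{ij}$. Hence
$$\mathrm{Var}\,h_i\le2r\Delta\sum_{j\ne i}a_{ij}^2\le2r^2\Delta^2\eta .$$
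Put $\xi_i=(1+\mathrm Eh_i)^{-1}$ and $\xi_A=\prod_{i\in A}\xi_i$. For $|A|<r$ and $j\notin A$, (A.9) gives
$$\mathrm E\sigma_A=\mathrm E\big[\sigma_{A\cup\{j\}}(1+h_j)\big]+O(\eta)=\frac{\mathrm E\sigma_{A\cup\{j\}}}{\xi_j}+O(\sqrt\eta).$$
By induction, $\mathrm E\sigma_A=\xi_A+O(\sqrt\eta)$ for $|A|\le r$. Since $\Pr[B\in\omega]=a(B)\mathrm E\sigma_B$, it follows that
$$\xi_i+\sum_{B\ni i}a(B)\xi_B=1+O(\sqrt\eta).$$

**Step 3: comparison with $\xi$.** Subtract $\xi+\sum_{B\ni i}a(B)\xi^{|B|}$ from the last equation. Multiply by $\log(\xi_i/\xi)$, which is bounded, and sum over $i$. This gives
$$\sum_i(\xi_i-\xi)\log\frac{\xi_i}{\xi}+\sum_Ba(B)\big(\xi_B-\xi^{|B|}\big)\log\frac{\xi_B}{\xi^{|B|}}\le C(\zeta+n\sqrt\eta).$$
Every term on the left is nonnegative, and the first sum is at least $\sum_i(\xi_i-\xi)^2$. Finally,
$$\sum_Ba(B)\,\big|\xi_B-\xi^{|B|}\big|\le\Delta\sum_i|\xi_i-\xi|,$$
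and Cauchy–Schwarz completes the proof. ∎

### A.5 Proof of Theorem 1

By Lemma 2, there are $\eta_n\to0$ and a data-dependent set $\mathcal N_1\subseteq\mathcal N$, with $|\mathcal N\setminus\mathcal N_1|=o_P(n)$, such that $\Delta_{i,s}\le2$ and $\Gamma_{ij}\le\eta_n$ for all $i\in\mathcal N_1$ and $j\ne i$. We work on data events of probability tending to one on which the $o_P(n)$ terms in this bound and in Lemmas 1 and 2 are $o(n)$.

**An auxiliary variable.** If $\alpha=0$, set $Z=\lambda$. Otherwise, given $\Pi_n$, let $Z$ be Gamma with shape $\lambda n/\alpha+K_n$ and rate $n/\alpha$. In both cases
$$Z=\lambda+\alpha K_n/n+o(1)\tag{A.10}$$
in posterior probability. In particular, $Z\in[\lambda/2,\lambda+2]$ with posterior probability tending to one. Given $Z$, the law of $\Pi_n$ is (1) with the first product replaced by $Z^{|\pi|}$.

**Reduction to a packing.** Let $V$ be the union of the clusters of $\Pi_n$ that are singletons or admissible, and are contained in $\mathcal N_1$. Condition on $Z$ and on all the other clusters; these determine $V$. The non-singleton clusters in $V$ then form the packing of Lemma 3, on the admissible subsets of $V$, with
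$$a(B)=(1-\alpha)_{(|B|-1)}\,Z^{1-|B|}\,w(B).$$

By Lemma 1, with posterior probability tending to one, $|\mathcal N\setminus V|=o(n)$ and all but $o(n)$ records outside $V$ lie in correctly reproduced large true clusters.

Let $\xi(Z)\in(0,1]$ be the unique root of
$$\xi\,g'(u\xi/Z)=1.$$
By Lemma 2, ii) and iii), the hypotheses of Lemma 3 hold with $\Delta$ bounded, $\eta=O(\eta_n)$ and $\zeta=o(n)$. Put
$$b_s(Z)=s!\,g_s\,Z^{1-s}\,\xi(Z)^s .$$
Lemma 3 now has two consequences.

1. The conditional probabilities of the singletons and admissible subsets $B$ of $V$ equal $b_{|B|}(Z)w(B)$, up to a total error $o(n)$.
2. With conditional probability tending to one, the number of clusters of size $s$ in $V$ is $n\,b_s(Z)u^s/s!+o(n)$.

**Identification of $Z$.** Combining the second consequence with (A.10) gives
$$Z=\lambda+\alpha\big\{\bar m+Z\,g(u\xi(Z)/Z)\big\}+o(1).$$
Let $z'$ be an exact solution of this equation, and put $t'=u\xi(z')/z'$. Then
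$$z't'g'(t')=u,\qquad z'\{1-\alpha g(t')\}=\lambda+\alpha\bar m .$$
So $(t',z')$ solves (2), and $z'=z$. By continuity and compactness, $Z\to z$ in posterior probability. Hence $b_s(Z)\to b_s$.

Since $b_su^s/s!=m_s$, each $M_{s,n}/n$ converges to $m_s$. Part ii) follows because $\sum_ss\,m_s=1$.

**Part i).** By Jensen's inequality, it suffices to bound the posterior mean of
$$\sum_B|B|\,\big|\Pr[B\in\Pi_n\mid X,Z,\text{clusters outside }V]-q_B\big|.$$
This sum is always $O(n)$, by Lemma 2 iii). With posterior probability tending to one it is $o(n)$, for three reasons:

- the singletons and admissible subsets of $V$ are covered by the first consequence above;
- the other light subsets of $\mathcal N$ have total weight $o(n)$, by Lemma 2;
- the missed large true clusters, and the remaining clusters outside $V$, cover $o(n)$ records.

This proves (4). ∎

### A.6 Proof of Theorem 2

Write $\mathcal M=\mathcal M_{\alpha,\lambda}$. We use the identities
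$$\lambda+\alpha\mathcal M=\lambda^{1-\alpha}(1+\lambda)^\alpha,\qquad \int_0^{\mathcal M}\log\frac{\lambda+\alpha v}{\lambda+\alpha\mathcal M}\,dv=\lambda\log(1+1/\lambda)-\mathcal M .$$
They give
$$\mathcal I_{\alpha,\lambda}(\nu)=1+\sum_s\nu_s\Big(\log\frac{\nu_s}{g_s}-1\Big)-\int_0^{|\nu|}\log(\lambda+\alpha v)\,dv+\int_0^1\log(\lambda+v)\,dv.\tag{A.11}$$

As a function of $(\nu_s)_{s<r}$, this is strictly convex. Indeed, by Cauchy–Schwarz its Hessian form satisfies
$$\sum_s\frac{h_s^2}{\nu_s}-\frac{\alpha(\sum_sh_s)^2}{\lambda+\alpha|\nu|}>0\qquad(h\ne0).$$
If $u>0$, its partial derivatives at $\nu=m$ are $s\log t$, because $z=\lambda+\alpha|m|$. If $u=0$, only one sequence satisfies the constraints. So in both cases $m$ is the unique minimizer in the definition of $\mathcal J$. The envelope theorem gives $\nabla\mathcal J=(\nabla\mathcal I_{\alpha,\lambda})(m)$, with gradients taken in $(\alpha,\lambda)$.

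i) Let $\ell_n(\alpha,\lambda)$ be the log marginal likelihood. Then $\nabla\ell_n/n$ is the posterior mean of the gradient of
$$\frac1n\sum_{j<K_n}\log\Big(\lambda+\frac{j\alpha}n\Big)-\frac1n\sum_{j<n}\log\Big(\lambda+\frac jn\Big)+\sum_s\frac{M_{s,n}}n\log g_s ,$$
where the first two sums start at $j=0$. This gradient is bounded on compact sets, since $|\partial_\alpha\log g_s|\le s/(1-\alpha)$.

By Theorem 1 ii) and (A.11), $\nabla\ell_n/n\to-\nabla\mathcal J$ in probability, uniformly on a compact rectangle containing $\Theta$. Therefore $\ell_n/n+\mathcal J$ is uniformly within $o_P(1)$ of a quantity that does not depend on $(\alpha,\lambda)$. Every neighbourhood of a minimizer has positive prior mass, so the posterior concentrates on the set of minimizers. The last assertion follows from the uniformity in Theorem 1 and the continuity of $b_s$ and $m_s$.

ii) By the log-sum inequality, the series in the definition of $\mathcal I_{\alpha,\lambda}(\nu)$ is at least
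$$\int_{\mathcal M}^{|\nu|}\log(v/\mathcal M)\,dv,$$
with equality only if $\nu$ is proportional to $\mathcal M_{\alpha,\lambda}(\cdot)$. Unless $|\nu|=\mathcal M$, this integral strictly exceeds the integral subtracted in that definition. Thus $\mathcal I_{\alpha,\lambda}(\nu)\ge0$, with equality exactly at $\nu=\mathcal M_{\alpha,\lambda}(\cdot)$.

Consequently, $\mathcal J(\alpha,\lambda)=0$ if and only if $m_s^0=\mathcal M_{\alpha,\lambda}(s)$ for all $s\ge r$. In that case $m=\mathcal M_{\alpha,\lambda}(\cdot)$. The ratios
$$\frac{\mathcal M_{\alpha,\lambda}(s+1)}{\mathcal M_{\alpha,\lambda}(s)}=\frac{s-\alpha}{(s+1)(1+\lambda)},\qquad s\ge r,$$
determine $(\alpha,\lambda)$, which proves uniqueness.

iii) If $c>c_2$, then $r=2$ and $m=m^0$ for every $(\alpha,\lambda)$. If $c<c_2$, fix $(\alpha_0,\lambda_0)\in\Theta$ and a small $\varepsilon>0$, and take
$$m^0=\mathcal M_{\alpha_0,\lambda_0}(\cdot)+\varepsilon(2,-1,0,0,\dots).$$
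By ii), the posterior of $K_n/n$ concentrates at $|m^0|-\varepsilon$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 1

We first record three properties of $R$.

First, its constraints can be replaced by the single constraint $r^{-1}\sum_iI(U;X_i)\ge a$. To see this, generate $U$ from a uniformly permuted copy of $(X_1,\dots,X_r)$, and append the permutation to $U$. By exchangeability, this preserves $I(U;X_1,\dots,X_r)$ and replaces each $I(U;X_i)$ by the average.

Second, $R$ is convex and $R(0)=0$. Convexity follows by choosing between two variables $U$ with an independent coin, and appending the coin to $U$.

Third, subadditivity of conditional entropy gives, for $s\le r$,
$$\sum_{i\le s}I(U;X_i)-I(U;X_1,\dots,X_s)\le C_s .$$
Together with the choice $U=Y$, this yields
$$R(a)\ge sa-C_s\quad(s\le r),\qquad R(I)=rI-C_r=I(Y;X_1,\dots,X_r).\tag{B.1}$$

The lower bound on $\kappa$ is the first part of (B.1). The upper bound follows from $R(1/c)\le R(I)/(cI)$. Since $W$ is positive, $I(Y;X_1,\dots,X_r)<H$. For $r=2$, we have $R(I)=2I-C_2<2I$.

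As $c\downarrow1/I$, we have $r\to\infty$. So for every $s$,
$$\liminf\kappa\ge s-C_s/I=I(Y;X_1,\dots,X_s)/I .$$
The right side tends to $H/I$, because the rows of $W$ are distinct. ∎

### B.2 Construction of the blocks

We use a product of short random codes, a device familiar from nearest neighbour search (Dubiner, 2010; Becker et al., 2016).

Fix $\varepsilon'>0$. The convex function $R$ is continuous at $1/c$. So there are $U$ and $a>1/c$ such that
$$I(U;X_i)>a\quad\text{for all }i,\qquad I(U;X_1,\dots,X_r)<b:=(\kappa+\varepsilon')/c .$$

Fix an integer $h$, and take $h$ disjoint groups of $\ell=\lfloor L/h\rfloor$ attributes. For each group, independently draw $M=\lceil e^{\ell b}\rceil$ codewords from $p_U^{\otimes\ell}$. A record *matches* a codeword $\mathbf u$ if its restriction $\mathbf x$ to the group satisfies
$$p_{X_i\mid U}^{\otimes\ell}(\mathbf x\mid\mathbf u)\ge e^{\ell a}\,p_1^{\otimes\ell}(\mathbf x)\qquad\text{for some }i\le r .$$
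A block is indexed by a choice of one codeword in each group. It contains the records that match all $h$ of them.

There are $M^h=n^{\kappa+\varepsilon'+o(1)}$ blocks. By Markov's inequality and $ca>1$, every block satisfies, for large $n$,
$$P_1(E_j)\le r^he^{-h\ell a}\le1/n.\tag{B.2}$$

We now apply the covering lemma (El Gamal and Kim, 2011, Lemma 3.3). It states that if $b>I(U;X_1,\dots,X_r)$, then with probability tending to one, some codeword among the $e^{\ell b}$ is jointly typical with an independent sample from $p_r^{\otimes\ell}$. This holds for every sufficiently small typicality parameter. Since $I(U;X_i)>a$, all $r$ records match such a codeword.

Applying this in each of the $h$ groups, we obtain, for every $s\le r$,
$$\Pr[\text{$s$ records with law $P_s$ share a block}]\to1.\tag{B.3}$$

### B.3 Proof of Theorem 3

**Running time.** Testing every record against every codeword takes $n^{1+(\kappa+\varepsilon')/h+o(1)}$ operations. The blocks containing a record are then listed as a Cartesian product of its $h$ lists of matches.

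Given the blocks, the number of true clusters with a record in $E_j$ is a sum of independent Bernoulli variables. By (B.2), its mean is at most one, so its $r$th moment is bounded. True clusters have size $n^{o(1)}$, and hence
$$\mathrm E\sum_jN_j^r\le n^{\kappa+\varepsilon'+o(1)}.$$
Each weight takes $O(L)$ operations, and sorting and merging add logarithmic factors. Since $\kappa\ge1$, taking $\varepsilon'=\varepsilon/2$ and $h$ large gives the stated time.

**Accuracy.** Consider a true cluster of fixed size $s\ge r$. By (A.3) and (B.3), with probability tending to one all its $r$-subsets are listed and strong. If it also meets no strong mixed set, it is one of the components in step 3. A small true cluster that meets no strong mixed set lies in $\hat{\mathcal N}$.

By (A.5) and Assumption 2, the components therefore agree with the large true clusters, except for sets covering $o_P(n)$ records. Also $|\hat{\mathcal N}\,\triangle\,\mathcal N|=o_P(n)$. By continuity of the solution of (2), $\hat b_s\to b_s$ in probability.

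By Lemma 2, the light sets meeting $\hat{\mathcal N}\,\triangle\,\mathcal N$ have total weight $o_P(n)$. So do the light sets that are neither singletons nor admissible. By (A.1) and (B.3), the admissible sets that are not listed have expected total weight at most
$$n\sum_{2\le s<r}\Pr[\text{$s$ records with law $P_s$ share no block}]=o(n).$$
All light sets together have weight $O_P(n)$. Hence $\sum_B|B|\,|\hat q_B-q_B|=o_P(n)$, and Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 4

Let the recall be at least $2\epsilon_0>0$.

**The order is at least $r$.** Suppose $s<r$. There are $(1+o(1))n^s/s!$ sets of $s$ records from distinct entities. By (A.1) and (A.3), the expected number of false matches is
$$(1+o(1))\frac{n}{s!}\,\mathrm E_{P_s}\Big[\frac{1\{\text{accepted}\}}{w}\Big]\ge(1+o(1))\frac{n^{1+\delta}}{s!}\,(2\epsilon_0-n^{-\delta}).$$
This contradicts the hypothesis, so $s\ge r$.

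**Reduction to fixed blocks.** With probability at least $\epsilon_0$, the blocks are such that $r$ records with law $P_r$ share a block with probability at least $\epsilon_0$. Fix such a family. The bound below is uniform over these families.

Let $\mu$ be a subgradient of $R$ at $1/c$. Since $R(0)=0$ and $R(a)\ge a$, we have $\mu\ge1$. Also, by (B.1),
$$rI-C_r=R(I)\ge R(1/c)+\mu(I-1/c)\ge r/c-C_r+\mu(I-1/c),$$
so $\mu\le r$. As $N_j$ is an integer, Jensen's inequality gives
$$\mathrm EN_j^s\ge\max\big\{nP_1(E_j),\,(nP_1(E_j))^r\big\}\ge(nP_1(E_j))^\mu .$$
It therefore suffices to prove
$$\sum_j(nP_1(E_j))^\mu\ge n^{\kappa-o(1)}.\tag{B.4}$$

**Reduction to a single attribute.** We use a change of measure, as in the strong converses of Liu et al. (2020) and Tyagi and Watanabe (2020). For a law $q$ on $[D]^r$ with marginals $q^{(i)}$, put
$$\Psi(q)=\frac\mu r\sum_{i=1}^r\mathrm{KL}(q^{(i)}\,\|\,p_1)-\mathrm{KL}(q\,\|\,p_r).$$
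Let $\bar\Psi$ be its upper concave envelope. It is continuous at $p_r$, which is an interior point of the simplex. Representations of $p_r$ as a finite mixture correspond to variables $U$. By the choice of $\mu$,
$$\bar\Psi(p_r)=\sup_U\Big\{\frac\mu r\sum_iI(U;X_i)-I(U;X_1,\dots,X_r)\Big\}\le\frac{\mu-\kappa}{c}.$$

Let $Q$ be $P_r$ conditioned on the $r$ records sharing a block, and let $J$ be the first such block. Then $\mathrm{KL}(Q\,\|\,P_r)\le\log(1/\epsilon_0)$. Under $Q$, let $q_\ell$ be the conditional law of the $\ell$th attribute of the $r$ records, given $J$ and all their earlier attributes. Since $J$ is a function of the records, the chain rule gives
$$\sum_\ell\mathrm E\,\mathrm{KL}(q_\ell\,\|\,p_r)=H(J)+\mathrm{KL}(Q\,\|\,P_r).$$

Given $J$, each record lies in $E_J$. The chain rule and convexity of the divergence therefore give, for each $i$,
$$\sum_\ell\mathrm E\,\mathrm{KL}(q_\ell^{(i)}\,\|\,p_1)\ge\mathrm E\log\frac1{P_1(E_J)}.$$
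The average $\bar q=L^{-1}\sum_\ell\mathrm Eq_\ell$ satisfies $\mathrm{KL}(\bar q\,\|\,p_r)\le\log(1/\epsilon_0)/L$, so $\bar q\to p_r$. Combining these facts,
$$\mu\,\mathrm E\log\frac1{P_1(E_J)}-H(J)-\log\frac1{\epsilon_0}\le\sum_\ell\mathrm E\Psi(q_\ell)\le L\bar\Psi(\bar q)\le(\mu-\kappa+o(1))\log n .$$

Finally, Jensen's inequality gives
$$\log\sum_j(nP_1(E_j))^\mu\ge H(J)+\mu\,\mathrm E\log(nP_1(E_J))\ge(\kappa-o(1))\log n .$$
This is (B.4). ∎
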